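# Sharp thresholds for Lipschitz stable Gabor phase retrieval on the Cahill–Casazza–Daubechies sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeman and Taylor showed that specially built frames can do Lipschitz stable phase retrieval on certain nonlinear sets of the type introduced by Cahill, Casazza and Daubechies. We determine when the short-time Fourier transform can do so. Let $\mathcal B_\beta\subseteq L^2(\mathbb R)$ consist of the functions approximated by the first $m$ Hermite functions with relative error at most $\beta_m$, for every $m$. For the full transform, a stable window exists if and only if $\sum\beta_m^2<\infty$. For a lattice of density $D\ne2$, and rates that decay at most exponentially, a stable Gabor frame exists if and only if $D>2$ and $\sum\beta_m/\sqrt m<\infty$. Our windows separate each element of $\mathcal B_\beta$ stably from all of $L^2(\mathbb R)$.

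## 1. Phase retrieval and Gabor frames

For $z=(x,\omega)\in\mathbb R^2$, let $\pi(z)g(s)=e^{2\pi i\omega(s-x)}g(s-x)$. The *short-time Fourier transform* with window $g\in L^2(\mathbb R)$ is
$$V_gf(z)=\langle f,\pi(z)g\rangle=\int f(x+s)\overline{g(s)}e^{-2\pi i\omega s}\,ds .$$
Let $X$ be either $\mathbb R^2$ with Lebesgue measure or a lattice $\Lambda\subseteq\mathbb R^2$ with counting measure, and put $T_gf=V_gf|_X$. The family $(\pi(\lambda)g)_{\lambda\in\Lambda}$ is a *Gabor frame* if $T_g:L^2(\mathbb R)\to\ell^2(\Lambda)$ is bounded and bounded below. The *density* $D$ of $\Lambda$ is the reciprocal of the area of a fundamental domain.

Recovering $f$ from $|T_gf|$ is the basic inverse problem of ptychography. We say that $T_g$ does *Lipschitz stable phase retrieval* on a set $\mathcal B$ if there is a constant $C$ such that
$$\inf_{|\alpha|=1}\|f-\alpha h\|\le C\,\big\||T_gf|-|T_gh|\big\|_{L^2(X)}\tag{1.1}$$
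for all $f,h\in\mathcal B$. This never happens for $\mathcal B=L^2(\mathbb R)$ [1, 5]. On a lattice even uniqueness fails, whatever the window and the density [10], although uniqueness can be restored on other separated sets [7]. A prior is therefore unavoidable.

Cahill, Casazza and Daubechies [5] proposed priors defined by a rate of approximation along a chain of finite-dimensional subspaces, and proved Hölder stability on them when the rate is fast enough. The natural chain in time-frequency analysis is $H_m=\operatorname{span}(e_0,\dots,e_{m-1})$, where $e_n$ are the Hermite functions and $e_0(s)=2^{1/4}e^{-\pi s^2}$. Let $P_m$ be the orthogonal projection onto $H_m$. For a positive sequence $\beta_m\searrow0$, set
$$\mathcal B_\beta=\{f\in L^2(\mathbb R):\|f-P_mf\|\le\beta_m\|f\|\text{ for all }m\ge1\}.$$

Freeman and Taylor [8] showed that Lipschitz stability on sets of this type may hold or fail, depending on the frame. In their positive examples the signals lie very close to the first subspace of the chain, and the frame vectors are designed one at a time. In an experiment one can choose only the window.

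**Problem 1.1.** For which $\beta$ and $X$ is there a window that does Lipschitz stable phase retrieval on $\mathcal B_\beta$?

For the Gaussian window, stability deteriorates very quickly on growing subspaces [2]. The local estimates of [12, 17] use other norms on the data and have constants that depend on the signal. Bertolini, de Dios Pont, Pineau, Ramos and Taylor [4] recently proved (1.1) for $X=\mathbb R^2$, Hermite windows and all $h$, when $f$ is a fixed finite combination of Hermite functions. For lattices, there are results for particular subspaces, such as compactly supported functions and Gaussian shift-invariant spaces [11]. To our knowledge, (1.1) was not known on any set $\mathcal B_\beta$, for any window and any $X$.

We prove the following.

**Theorem 1.2.** *Let $\Lambda$ be a lattice of density $D$.*

*(a) If $D>2$ and $\sum\beta_m/\sqrt m<\infty$, then there is a Gabor frame over $\Lambda$ for which (1.1) holds for all $f\in\mathcal B_\beta$ and all $h\in L^2(\mathbb R)$. Its frame bounds can be taken arbitrarily close to $1$.*

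*(b) If $D<2$, then no Gabor frame over $\Lambda$ does Lipschitz stable phase retrieval on $\mathcal B_\beta$. The same is true for every $D$ if $\sum\beta_m/\sqrt m=\infty$ and $\beta_m\ge c^m$ for some $c>0$.*

**Theorem 1.3.** *Let $X=\mathbb R^2$. Some window does Lipschitz stable phase retrieval on $\mathcal B_\beta$ if and only if $\sum\beta_m^2<\infty$. In that case it can be chosen so that (1.1) holds for all $f\in\mathcal B_\beta$ and all $h\in L^2(\mathbb R)$.*

No smallness of $\beta$ is required. Since $h$ is unrestricted, any function that fits the data is close to $f$ up to phase, so a reconstruction method need not enforce the prior.

The two thresholds differ. For $\beta_m=1/(\sqrt m\log(m+2))$, Lipschitz stable recovery is possible from the full transform, but not with any Gabor frame on any lattice. On the Hermite–Sobolev scale they agree.

**Corollary 1.4.** *Let $\sigma>0$, $R>1$ and*
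$$\mathcal S=\Big\{f:\sum_n(1+n)^\sigma|\langle f,e_n\rangle|^2\le R^2\|f\|^2\Big\}.$$
*Let $X$ be $\mathbb R^2$ or a lattice of density greater than $2$. Then some bounded $T_g$ does Lipschitz stable phase retrieval on $\mathcal S$ if and only if $\sigma>1$.*

Indeed, $\mathcal S\subseteq\mathcal B_\beta$ for $\beta_m=Rm^{-\sigma/2}$, and Theorem 2.1 below applies to $\mathcal S$ with $\beta_m=cm^{-\sigma/2}$ for small $c>0$.

Our windows depend on the prior, and the constant in (1.1) comes from compactness and is not explicit. We leave the case $D=2$ open.

The construction starts from an idea in [8]: the bulk of the signal can serve as a phase reference for its tail. We realize this with a single window by using off-axis holography [15]; see [3] for a mathematical treatment with a known reference. The window is a fine grating together with an infinite array of faint pinholes. The pinholes produce a reference wave that dominates the tail of every signal in the prior. This wave is unknown, because it depends on the signal, but its spectrum is known, and that is enough.

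Section 2 proves the negative statements. Sections 3 and 4 develop the holographic estimate and the reference wave. Sections 5 and 6 prove the positive statements.

We use the following standard facts; see [9], and [4, Section 1] for (F2).

- **(F1)** The operator $\pi(z)\pi(z')$ is a unimodular multiple of $\pi(z+z')$, and $\|V_gf\|_{L^2(\mathbb R^2)}=\|f\|\|g\|$. If $\|\phi\|=1$, then $f=\int V_\phi f(z)\pi(z)\phi\,dz$. If $g$ is Schwartz, then $T_g$ is bounded for every lattice.
- **(F2)** The symplectic Fourier transform of $|V_gf|^2$ is $V_ff\cdot\overline{V_gg}$. Hence, if $V_gg\ne0$ a.e., then $|V_gf|$ determines $f$ up to a global phase.
- **(F3)** We have $|V_{e_0}e_n(z)|^2=e^{-\pi|z|^2}(\pi|z|^2)^n/n!$, and the functions $V_{e_0}e_n$ are orthogonal on every rotation invariant set.

## 2. Obstructions to Lipschitz stable phase retrieval

In this section $T_g$ is bounded and satisfies (1.1) on a set $\mathcal B$. Replacing $\beta_m$ by $\min(\beta_m,1)$, we assume that $\beta_1\le1$.

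Suppose that $f\pm v\in\mathcal B$, $\langle v,f\rangle\in\mathbb R$ and $\|v\|\le\|f\|$. Then $\langle f+v,f-v\rangle\ge0$, so the left side of (1.1) for this pair is $2\|v\|$. Therefore
$$\|v\|\le\tfrac C2\big\||T_g(f+v)|-|T_g(f-v)|\big\|\le C\big\|\min(|T_gf|,|T_gv|)\big\|.\tag{2.1}$$
Also, for every $\phi\in L^2(\mathbb R)$,
$$\lim_{R\to\infty}\ \sup_z\|T_g\pi(z)\phi\|_{L^2(X\setminus B(z,R))}=0.\tag{2.2}$$
Indeed, by (F1) it suffices to take $z$ in a compact set, and then $T_g\pi(z)\phi$ ranges over a compact subset of $L^2(X)$.

**Theorem 2.1.** *Suppose that $e_0+v\in\mathcal B$ whenever $v\in H_m$, $v\perp e_0$ and $\|v\|\le\beta_m$. (This holds for $\mathcal B=\mathcal B_\beta$.) Then $\sum\beta_m^2<\infty$. If $X$ is a lattice, then also $D\ge2$.*

*Proof.* Put $m(z)=\lceil4|z|^2\rceil$ and $v_z=(P_{m(z)}-P_1)\pi(z)e_0$. By (F3), the squared moduli of the Hermite coefficients of $\pi(z)e_0$ form a Poisson distribution of mean $\pi|z|^2$. Hence $\|v_z-\pi(z)e_0\|\to0$ as $|z|\to\infty$.

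Apply (2.1) to $e_0$ and $\beta_{m(z)}v_z$. Bound the minimum by its first entry on $B(z,R)$ and by its second entry elsewhere. By (2.2), for a fixed large $R$ and all large $|z|$,
$$\beta_{m(z)}\le2C\|T_ge_0\|_{L^2(X\cap B(z,R))}.\tag{2.3}$$
The right side is square integrable in $z$, and each value of $m(z)$ is taken on an annulus of area $\pi/4$. Thus $\sum\beta_m^2<\infty$.

For the density we adapt the comparison argument of Ramanathan and Steger [16]. Let $u=T_ge_0/|T_ge_0|$, with $u=0$ where $T_ge_0=0$, and let $\mathcal Lv=\operatorname{Re}(\bar u\,T_gv)$. Apply the first inequality of (2.1) to $e_0$ and $tv$, and let $t\to0$. Dominated convergence gives $\|v\|\le C\|\mathcal Lv\|$ for finite Hermite combinations $v\perp e_0$, and hence for all $v\perp e_0$.

Let $\phi=1_{[0,1]}$, and choose $R$ so that the supremum in (2.2) is at most $\epsilon$. The $2n^2$ vectors $\pi(\nu)\phi$ and $i\pi(\nu)\phi$, with $\nu\in\mathbb Z^2\cap[0,n)^2$, form an orthonormal basis of a real Hilbert space $Y_n$. The set $\Lambda_n=\Lambda\cap[-R,n+R]^2$ has $Dn^2+o(n^2)$ points.

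The vectors $v\in Y_n$ with $v\perp e_0$ and $\mathcal Lv=0$ on $\Lambda_n$ form a subspace of dimension at least $(2-D)n^2-o(n^2)$. On this subspace, $1_{\Lambda\setminus\Lambda_n}\mathcal L$ is bounded below by $1/C$. Its squared Hilbert–Schmidt norm on $Y_n$ is at most $2n^2\epsilon^2$. Hence $2-D\le2C^2\epsilon^2$, and $\epsilon$ is arbitrary. ∎

By (2.3), a Schwartz window can work only if $\beta_m$ decays faster than every power. In particular, no Schwartz window works in Corollary 1.4.

The next obstruction is specific to lattices. When $\sum\beta_m/\sqrt m$ diverges, the tail of a signal can cancel all its Gabor coefficients on an arbitrarily large disc.

**Theorem 2.2.** *Let $X=\Lambda$ be a lattice, let $\mathcal B=\mathcal B_\beta$, and suppose that $\beta_m\ge c^m$ for some $c>0$. Then $\sum\beta_m/\sqrt m<\infty$.*

*Proof.* Suppose that the sum diverges. Then $\sum_j2^j\beta_{4^j}=\infty$. With $d_j=\beta_{4^j}-\beta_{4^{j+1}}$ we have $\sum_j2^j\beta_{4^j}\le2\sum_j2^jd_j$, so $\sum_j2^jd_j=\infty$.

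Choose $\rho>0$ so small that $\sum_{n\ge0}\rho^{n+1}\le1/6$ and $\sum_{n\ge m}\rho^{n+1}\le\beta_m/6$ for all $m\geq1$. The set
$$U=\Big\{\sum_{j\ge0}u_j+\sum_{n\ge0}\alpha_ne_n:\ u_j\in H_{4^j},\ \|u_j\|\le d_j/6,\ |\alpha_n|\le\rho^{n+1}\Big\}$$
is compact, convex and balanced. Every $f\in e_0+U$ satisfies $\|f\|\ge2/3$ and $\|f-P_mf\|\le\beta_m/3$. Consequently, $f\pm tv\in\mathcal B_\beta$ for every finite Hermite combination $v$ and all small $t$.

*Claim. For every finite-dimensional subspace $Y\subseteq L^2(\mathbb R)$, there are $\lambda\in\Lambda$ and $f\in e_0+U$ with $f\perp\pi(\lambda)Y$.*

Suppose not. For each $\lambda$, separating the projections of $-e_0$ and $U$ onto $\pi(\lambda)Y$ gives $\psi_\lambda\in\pi(\lambda)Y$ such that
$$1=\langle\psi_\lambda,e_0\rangle>\frac16\sum_jd_jN_j(\lambda)+\sum_n\rho^{n+1}|\langle\psi_\lambda,e_n\rangle|,\tag{2.4}$$
where $N_j(\lambda)=\|P_{4^j}\psi_\lambda\|\ge1$. The matrix
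$$A_{\lambda\nu}=\langle\pi(\nu)\pi(\lambda)^*\psi_\lambda,e_0\rangle$$
has diagonal entries $1$ and rank at most $\dim Y$. Moreover, $|A_{\lambda\nu}|=|\langle\psi_\lambda,\pi(\lambda-\nu)e_0\rangle|$.

Use a basis of $\Lambda$ to partition it into nested dyadic boxes. Fix $j_0$ so that a box $\Gamma$ with $4^{j-j_0}$ points has diameter at most $\rho2^j/6$. For $\lambda,\nu\in\Gamma$ and $n\ge4^j$, (F3) gives
$$|\langle e_n,\pi(\lambda-\nu)e_0\rangle|\le(e\pi|\lambda-\nu|^2/n)^{n/2}\le(\rho/2)^n.$$
Split $\psi_\lambda$ at the index $4^j$, and use (2.4) to bound the high coefficients. This gives, with $C_1$ independent of $j$ and $\lambda$,
$$\Big(\sum_{\nu\in\Gamma}|A_{\lambda\nu}|^2\Big)^{1/2}\le\|T_{e_0}\|N_j(\lambda)+2^{j+1}\rho^{-1}2^{-4^j}\le C_1N_j(\lambda).$$

Let $j>j_0$, and let $\Gamma'$ be the half of $\Gamma$ on which $N_j$ is smallest. Apply the inequality $|\operatorname{tr}A|^2\le\operatorname{rank}A\cdot\|A\|_{HS}^2$ to the principal submatrix indexed by $\Gamma'$. We obtain
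$$|\Gamma'|\le C_1^2\dim Y\cdot\max_{\Gamma'}N_j^2 .$$
So the average of $N_j$ over $\Gamma$ is at least $c_12^j$, with $c_1>0$ independent of $j$ and $\Gamma$. Averaging (2.4) over a box with $4^{J-j_0}$ points gives $c_1\sum_{j_0<j\le J}2^jd_j\le6$. This is false for large $J$, and the claim follows.

Now choose $R$ so that the supremum in (2.2), for $\phi=e_0$, is less than $1/(2C)$. Apply the claim to $Y=\operatorname{span}\{\pi(\nu)g:\nu\in\Lambda\cap B(0,R)\}$. Then $T_gf=0$ on $\Lambda\cap B(\lambda,R)$.

Approximate $\pi(\lambda)e_0$ by a finite Hermite combination $v$ of norm $1$ with $\|T_gv\|_{\ell^2(\Lambda\setminus B(\lambda,R))}<1/(2C)$. Multiply $v$ by a phase so that $\langle v,f\rangle$ is real. For small $t>0$, (2.1) applied to $f$ and $tv$ gives $t\le t/2$, a contradiction. ∎

This proves Theorem 1.2(b) and the necessity in Theorem 1.3.

## 3. A holographic inequality

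A sequence $a$ on $\mathbb Z$ has *spectrum in* a compact set $A\subseteq(-\frac12,\frac12)$ if $a(m)=\hat u(m)$ for a distribution $u$ supported in $A$. This distribution is unique, and we call its support the spectrum of $a$. Having spectrum in $A$ is preserved by shifts, and by pointwise limits under a common polynomial bound.

If $a,a'$ have spectra $A,A'\subseteq[0,\frac12)$, then $\bar aa'$ has spectrum in $A'-A$. The Titchmarsh–Lions theorem [14, Theorem 4.3.3] says that convex hulls of supports add under convolution of compactly supported distributions. Thus, if $a,a'\neq0$, then
$$\max A'-\min A\ \text{ belongs to the spectrum of }\bar aa'.\tag{3.1}$$
In particular, $\bar aa'\ne0$.

Fix $0<\eta\le1/30$ and define four bands
$$A_-=[0,\eta],\quad A_r=[3\eta,4\eta],\quad A_0=[6\eta,\tfrac12-7\eta],\quad A_+=[\tfrac12-2\eta,\tfrac12-\eta].$$

**Lemma 3.1.** *Let $a\ne0$ have spectrum in $A_r$, and let $y$ have spectrum in $A_0$. If $\sigma|a|^2+2\operatorname{Re}(\bar ay)+t|y|^2=0$ for some real $\sigma$ and $t$, then $y=0$.*

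*Proof.* If $y\ne0$, the point that (3.1) gives in the spectrum of $\bar ay$ lies strictly to the right of the spectra of $|a|^2$, $a\bar y$ and $|y|^2$. ∎

Call $a$ an *$M$-reference* if it has spectrum in $A_r$ and
$$|a(m)|\le M(1+|m|)\ \text{ for all }m,\qquad\max_{|m|\le M}|a(m)|\ge1/M.$$
The $M$-references form a compact set under pointwise convergence. For $F,y\in\mathbb C$ and $t\ge0$, put
$$\mathcal E(F,t,y)=\frac{\big|2\operatorname{Re}(\bar Fy)+t|y|^2\big|}{1+t|y|}.$$
Differentiation shows that $\mathcal E$ is $(4|F|+3)$-Lipschitz in $y$.

**Lemma 3.2.** *For all $M\geq1$ and $\kappa>0$, there is $L=L(M,\kappa)\in\mathbb N$ with the following property. Suppose that $|F(m)-a(m)|\le1/L$ for $|m|\le L$, where $a$ is an $M$-reference. Then, for every $t\ge0$ and every bounded $y$ with spectrum in $A_0$,*
$$|y(0)|\le L\max_{|m|\le L}\mathcal E(F(m),t,y(m))+\kappa\sup_m\frac{|y(m)|}{(1+|m|)^2}.$$

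*Proof.* Suppose that $a_L,F_L,t_L,y_L$ is a counterexample for each $L$. Since $\mathcal E(F,t,cy)=c\,\mathcal E(F,ct,y)$ for $c>0$, we may assume that $|y_L(0)|=1$. Then $|y_L(m)|\le(1+|m|)^2/\kappa$, and $\mathcal E(F_L(m),t_L,y_L(m))\to0$ for each $m$. Taking $m=0$ shows that $t_L$ is bounded.

Along a subsequence, $t_L\to t$, $F_L$ converges pointwise to an $M$-reference $a$, and $y_L$ converges pointwise to a sequence $y$ with spectrum in $A_0$. We have $|y(0)|=1$ and $2\operatorname{Re}(\bar ay)+t|y|^2=0$, contrary to Lemma 3.1. ∎

We now transfer this to the time-frequency plane. Fix $\delta>0$ and put $\mu=(0,1/\delta)$. A *line* is a set $z+\mathbb Z\mu$. To each band we associate the open grating
$$G_\bullet=\delta(\operatorname{int}A_\bullet+\mathbb Z).$$
If $g$ vanishes outside $\delta(A+\mathbb Z)$, then periodizing the integral that defines $V_gf$ shows that $m\mapsto V_gf(z+m\mu)$ has spectrum in $A$.

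For a triple $\theta=(f,t,v)$ with $f,v\in L^2(\mathbb R)$ and $t\ge0$, define
$$Q_g(\theta)=2\operatorname{Re}(\overline{V_gf}\,V_gv)+t|V_gv|^2,\qquad E_g(\theta)=\frac{|Q_g(\theta)|}{2|V_gf|+t|V_gv|},$$
with $0/0=0$. Since $tQ_g(\theta)=|V_g(f+tv)|^2-|V_gf|^2$, we have for $t>0$
$$|V_gv|-\frac4t|V_gf|\ \le\ E_g(\theta)\ \le\ \frac1t\big||V_g(f+tv)|-|V_gf|\big|.\tag{3.2}$$

Given $M$, let $L=L(M,1/12)$. Say that $z$ is *lit* for $(g,f)$ if there are $w>0$ and an $M$-reference $a$ such that
$$|V_gf(z+m\mu)/w-a(m)|\le1/L\qquad\text{for }|m|\le L.$$

**Lemma 3.3.** *There are convolution operators $S,S'$ along $\mathbb Z\mu$, depending only on $M$ and $\eta$, whose kernels are nonnegative with sums $C_M\in[1,\infty)$ and at most $1/4$, respectively, such that the following holds. If $g_0$ vanishes outside $G_0$, then at every point lit for $(g,f)$,*
$$|V_{g_0}v|\le S\big(E_g(f,t,v)+|V_{g-g_0}v|\big)+S'|V_{g_0}v|.$$

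*Proof.* Apply Lemma 3.2 to $F(m)=V_gf(z+m\mu)/w$ and $y(m)=V_{g_0}v(z+m\mu)$, with parameter $t/w$. For $|m|\le L$ we have $|F(m)|\le M(1+L)+1$. So replacing $y(m)$ by $V_gv(z+m\mu)$ changes $\mathcal E$ by at most a constant times $|V_{g-g_0}v(z+m\mu)|$. After this replacement, $\mathcal E$ equals $|Q_g|/(w+t|V_gv|)$, which is at most a constant times $E_g$. Bound the maximum and the supremum by sums, and use $\sum_m(1+|m|)^{-2}<3$. ∎

Finally, let $K$ be a compact set of unit vectors. Call $(f,t,v)$ *normalized* if $f\in K$, $t\geq0$, $\|v\|=1$ and
$$\langle v,f\rangle\in\mathbb R,\qquad1+t\langle v,f\rangle\ge0.\tag{3.3}$$
If $f\in K$ and $h$ is not a unimodular multiple of $f$, we may rotate $h$ so that $\langle h,f\rangle\ge0$. Then $h=f+tv$ for a normalized triple, and $t$ is the left side of (1.1). We record two observations.

- **(R1)** If no constant makes (1.1) hold for all $f\in K$ and $h\in L^2(\mathbb R)$, then by (3.2) there are normalized triples with $\|E_g(\theta_n)\|_{L^2(X)}\to0$.
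- **(R2)** If $\|f\|=1$ and $v=cf\ne0$ satisfies (3.3), then $c$ is real and $Q_g=c(2+tc)|V_gf|^2$, where $c(2+tc)\ne0$.

## 4. Building a reference wave into the window

Let $p\in\{1,2\}$. Call a compact set $K$ of unit vectors *$p$-localized* if, for some Schwartz function $\phi$ of norm $1$,
$$b(R)=\sup_{f\in K}\|V_\phi f\|_{L^2(|z|>R)}\quad\text{satisfies}\quad\big(2^lb(2^l)\big)_{l\ge0}\in\ell^p.$$
When $p=2$, we require $\phi=e_0$.

The unit sphere of $\mathcal B_\beta$ is $1$-localized if $\sum\beta_m/\sqrt m<\infty$, and $2$-localized if $\sum\beta_m^2<\infty$. Indeed, it is compact, and for $n<4^l$, (F3) gives
$$\int_{|z|>2^l}|V_{e_0}e_n|^2\le2^{n+1}e^{-\pi4^l/2}\le2^{-4^l}.$$
By orthogonality, $b(2^l)\le\beta_{4^l}+2^{-4^l/2}$, and Cauchy condensation applies.

For the rest of this section, $K$ is $p$-localized. Then $\int|V_\phi f|^p$ is bounded and converges uniformly on $K$; for $p=1$, use Cauchy–Schwarz on dyadic annuli.

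**Lemma 4.1.** *The functions in $K$ are continuous, and $\sum_n\sup_{[n,n+1]}|f|^p$ is bounded and converges uniformly on $K$. There are $c_0,R_0>0$ and $0<\delta_0\le1$ such that every $f\in K$ satisfies $|f|\ge c_0$ on some interval of length $3\delta_0$ in $[-R_0,R_0]$.*

*Proof.* For either value of $p$, the integral $\int|z|^2|V_\phi f|^2$ is bounded on $K$. The marginals of $|V_\phi f|^2$ are the correlations of $|f|^2$ with $|\phi|^2$ and of $|\hat f|^2$ with $|\hat\phi|^2$. Hence $\|sf(s)\|$ and $\|f'\|$ are bounded on $K$. So $K$ is equicontinuous, and each element has at least half its mass in a fixed interval. This gives the last assertion.

For the series, use $\sup_I|f|^2\le\int_I(|f|^2+2|ff'|)$ on unit intervals if $p=2$. If $p=1$, use $|f(s)|\le\int|V_\phi f(x,\omega)||\phi(s-x)|\,dx\,d\omega$. ∎

Fix $\delta\le\delta_0$. For $J\in\mathbb N$, choose disjoint closed intervals $I_0,\dots,I_{J-1}$ of positive length in the middle third of $A_r$, and extend the indexing with period $J$. Choose *pinholes*
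$$s_j\in\delta(j+I_j),\qquad j\in\mathbb Z.$$
Consecutive pinholes are between $\delta/2$ and $2\delta$ apart. Let $\xi$ be the sum of the unit masses at the $s_j$, and write
$$V_\xi f(x,\omega)=\sum_jf(x+s_j)e^{-2\pi i\omega s_j},\qquad a_{f,z}(m)=V_\xi f(z+m\mu).$$
If $p=1$, this series converges absolutely and is bounded, uniformly on $K$. If $p=2$, it converges locally in $L^2$ by the Plancherel–Pólya inequality: on every unit interval $I$,
$$\Big\|\sum_jc_je^{-2\pi i\omega s_j}\Big\|_{L^2(I)}\le C_\delta\|(c_j)\|_{\ell^2}.\tag{4.1}$$

**Lemma 4.2.** *Let $\rho>0$. There are $J$ and $M$ such that the following holds for all $f\in K$ and every choice of pinholes. If $p=1$, then $a_{f,z}$ is an $M$-reference for every $z$. If $p=2$, this holds for $z$ outside a set that has measure at most $\rho$ in each unit square.*

*Proof.* Given $f$ and $x$, pick $k$ with $|x+s_k|\le R_0$ and $|f(x+s_k)|\ge c_0$. For a smooth $1$-periodic function $\vartheta$,
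$$\sum_m\hat\vartheta(-m)a_{f,z}(m)=\sum_j\vartheta(s_j/\delta)f(x+s_j)e^{-2\pi i\omega s_j}.\tag{4.2}$$
When $p=2$, this holds for almost every $\omega$. Take $\vartheta$ equal to $1$ on $I_k$ and to $0$ on the other $J-1$ intervals. Only $J$ such functions are needed.

On the right of (4.2), the remaining terms with $j\ne k$ have $|x+s_j|\ge(J-1)\delta-R_0$. By Lemma 4.1, their coefficients tend to zero in $\ell^p$ as $J\to\infty$, uniformly in $f$ and $x$.

Fix $J$ large. If $p=1$, then (4.2) has modulus at least $c_0/2$, and $a_{f,z}$ is uniformly bounded. If $p=2$, use (4.1), Chebyshev's inequality and $\sum_m(1+|m|)^{-2}<\infty$. Outside a set of $\omega$ of measure at most $\rho$ in each unit interval, (4.2) then has modulus at least $c_0/2$, and $|a_{f,z}(m)|\le C_\rho(1+|m|)$ for all $m$.

In both cases, the rapid decay of $\hat\vartheta$ forces $\max_{|m|\le M}|a_{f,z}(m)|\ge1/M$ for a uniform $M$. The condition on the spectrum follows from (4.2), applied to a countable dense family of test functions supported off $A_r+\mathbb Z$. ∎

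We next turn $\xi$ into a square integrable function. Choose a positive sequence $(\epsilon_l)\in\ell^p$ with $2^lb(2^l)=o(\epsilon_l)$, and set $w_l=2^{-l}\sum_i(2/3)^{|l-i|}\epsilon_i$. Then
$$(2^lw_l)\in\ell^p,\qquad b(2^l)=o(w_l),\qquad\tfrac13\le w_{l+1}/w_l\le\tfrac34 .$$
Take even nonnegative functions $\chi\in C_c^\infty(-1,1)$ and $\gamma\in C_c^\infty(-\delta\eta/3,\delta\eta/3)$ with $\hat\gamma\ge0$ and $\chi(0)=\hat\gamma(0)=1$. Put $\Psi(x,\omega)=\chi(x)\hat\gamma(\omega)$, and define
$$r_l(s)=\sum_j\chi(2^{-l}s_j)\,2^l\gamma(2^l(s-s_j)),\qquad r=\sum_{l\ge0}w_lr_l,\qquad W(z)=\sum_{l\ge0}w_l\Psi(2^{-l}z).$$

Let $2^k\le1+|z|<2^{k+1}$. Summing geometric series on either side of $l=k$ gives
$$\sum_lw_l2^{-nl}(1+2^{-l}|z|)^{-4}\le C2^{-nk}w_k\qquad(n=0,1).\tag{4.3}$$
A single term with $l-k$ equal to a large constant bounds $W(z)$ from below. Hence $W(z)\asymp w_k$ and $|\nabla W(z)|\le CW(z)/(1+|z|)$. It follows that $W\in L^2(\mathbb R^2)$ and
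$$b(|z|/2)=o(W(z)),\qquad W(z+\zeta)\le C_W(1+|\zeta|)^2W(z).\tag{4.4}$$
Moreover, $W(z+\zeta)/W(z)$ is bounded for $|\zeta|\le|z|/2$, and it tends to $1$ locally uniformly in $\zeta$ as $|z|\to\infty$.

**Lemma 4.3.** *The series for $r$ converges in $L^2$, and $r$ vanishes outside $G_r$. Let $g$ be the sum of $r$ and a Schwartz function. As $|z|\to\infty$, uniformly for $f\in K$,*
$$\frac{V_gf(z)}{W(z)}-V_\xi f(z)\to0\qquad\text{if }p=1,$$
$$\Big\|\frac{V_gf}{W(z)}-V_\xi f\Big\|_{L^2(B(z,R))}\to0\quad\text{for every }R,\qquad\text{if }p=2.$$

*Proof.* We first treat $\phi$ in place of $f$. With $u_j=x+s_j$,
$$V_{r_l}\phi(z)=\sum_je^{-2\pi i\omega s_j}\chi(2^{-l}s_j)\int\phi(u_j+2^{-l}s)\gamma(s)e^{-2\pi i2^{-l}\omega s}\,ds .$$
Each derivative of $(\phi(u_j+2^{-l}s)-\phi(u_j))\gamma(s)$ is $O(2^{-l}(1+|u_j|)^{-8})$. Integrating by parts, we find that the integral equals
$$\phi(u_j)\hat\gamma(2^{-l}\omega)+O\big(2^{-l}(1+|u_j|)^{-8}(1+2^{-l}|\omega|)^{-4}\big).$$
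By the mean value theorem and the evenness of $\chi$,
$$\chi(2^{-l}s_j)=\chi(2^{-l}x)+O\big(2^{-l}(1+|u_j|)^5(1+2^{-l}|x|)^{-4}\big).$$
Summing over $j$ gives
$$V_{r_l}\phi(z)=\Psi(2^{-l}z)V_\xi\phi(z)+O\big(2^{-l}(1+2^{-l}|z|)^{-4}\big).\tag{4.5}$$
The function $V_\xi\phi$ is bounded. By (4.3), $\sum_lw_l|V_{r_l}\phi|\le CW$, so the series for $r$ converges in $L^2$. Each $r_l$ vanishes outside $G_r$. Since $W(z)\ge c(1+|z|)^{-2}$, Schwartz terms are negligible, and (4.3) and (4.5) give $V_g\phi/W-V_\xi\phi\to0$.

Put $\varrho=g/W(z)-\xi$. We claim that, uniformly on $K$,
$$\int|V_\phi f(\zeta)|^p\,|V_\varrho\phi(z-\zeta)|^p\,d\zeta\to0.\tag{4.6}$$
On $|\zeta|\le|z|/2$, the second factor is bounded and tends to zero locally uniformly. On $|\zeta|>|z|/2$, the contribution of $\xi$ tends to zero because $V_\xi\phi$ is bounded. By Hölder's inequality, the contribution of $g$ there is $O\big((b(|z|/2)\|g\|/W(z))^p\big)$, which tends to zero by (4.4). This proves (4.6).

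If $p=1$, the inversion formula bounds $|V_\varrho f(z)|$ by the integral in (4.6), and we are done. If $p=2$, we use
$$|V_\varrho f|^2*|V_\phi\phi|^2\le|V_\phi f|^2*|V_\varrho\phi|^2 .$$
To prove this, replace $\xi$ by $r_l$ in $\varrho$. Then (F2) gives equality. As $l\to\infty$, we have $V_{r_l}\phi\to V_\xi\phi$ boundedly, and $V_{r_l}f(x,\cdot)\to V_\xi f(x,\cdot)$ as distributions for each $x$. Weak lower semicontinuity and Fatou's lemma give the inequality. Since $|V_\phi\phi(\zeta)|^2=e^{-\pi|\zeta|^2}$, the result follows from (4.6). ∎

## 5. Obtaining Lipschitz stability on a lattice

By homogeneity, Theorem 1.2(a) follows from the next result.

**Theorem 5.1.** *Let $K$ be $1$-localized, and let $\Lambda$ have density $D>2$. There is a Gabor frame over $\Lambda$, with bounds arbitrarily close to $1$, such that (1.1) holds for all $f\in K$ and $h\in L^2(\mathbb R)$.*

Every lattice of density $D$ is the image of $\mathbb Z\times D^{-1}\mathbb Z$ under some $A\in SL_2(\mathbb R)$. There is a unitary operator, preserving the Schwartz class, that conjugates each $\pi(z)$ to a unimodular multiple of $\pi(Az)$ [9, Section 9.4]. Such operators preserve $1$-localization. We may therefore assume that $\Lambda=\mathbb Z\times D^{-1}\mathbb Z$.

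On the *row* $\{k\}\times D^{-1}\mathbb Z$, Parseval's identity gives, for bounded compactly supported $g$,
$$\sum_n|V_gv(k,n/D)|^2=D\int_0^D\Big|\sum_nv(k+s+nD)\overline{g(s+nD)}\Big|^2ds.\tag{5.1}$$

### 5.1. The grating and the pinholes

The main part of the window has a support that covers under $\mathbb Z$ and packs under $D\mathbb Z$, as in [6, 13]. Since $D>2$, we can choose $\eta$ so that $|A_0|=\frac12-13\eta>1/D$. There is then a smooth function $\vartheta$, compactly supported in $D\operatorname{int}A_0$, with $\sum_n|\vartheta(s-n)|^2=1/D$.

Choose $N\in\mathbb N$ with $\delta=D/N\le\delta_0$. Note that $\mu\in\Lambda$. If $D$ is rational, take $N$ coprime to its numerator and denominator. There are integers $n_1,n_2$ coprime to $N$ with $|n_1-Dn_2|$ as small as we wish. For irrational $D$, take both congruent to $1$ modulo $N$ and use the density of $\mathbb Z+D\mathbb Z$. Put
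$$g_0(s)=\sum_{i=0}^{N-1}\vartheta(Ns-in_1).$$
If $|n_1-Dn_2|$ is small enough, the $i$th term is supported in $\delta(in_2+\operatorname{int}A_0)$. Thus $g_0\in C_c^\infty(G_0)$, its support meets each coset of $D\mathbb Z$ at most once, and $\sum_k|g_0(s-k)|^2=1/D$.

By (5.1), $T_{g_0}$ is an isometry. Moreover, $V_{g_0}v$ vanishes on row $k$ exactly when $v=0$ a.e. on $U_k=k+\{g_0\ne0\}$. The open sets $U_k$ cover $\mathbb R$.

Take $J$ and $M$ from Lemma 4.2. Choose the pinholes in the order $j=0,1,-1,2,\dots$ so that
$$\operatorname{dist}(s_i-s_j,\ \mathbb Z\cup D\mathbb Z)\ge c/\max(|i|,|j|)\qquad(i\ne j).$$
This is possible for small $c>0$, since earlier choices exclude a subset of $\delta(j+I_j)$ of measure at most $8c$.

Only indices $|j|\le C2^l$ occur in $r_l$. Hence its support meets each coset of $\mathbb Z$ or of $D\mathbb Z$ in a bounded number of points, independently of $l$. Since $\|r_l\|_\infty\le C2^l$, Cauchy–Schwarz in (5.1) gives $\|T_{r_l}\|\le C2^l$. Therefore $T_r$ is bounded.

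Fix any $\epsilon>0$ with $\epsilon\|T_r\|\le1/(8C_M)$, and set
$$g_*=g_0+\epsilon r.$$

**Lemma 5.2.** *Suppose that $T_\psi$ is bounded and $\sup_{f\in K}|V_\psi f|\le CW$. Put $g^\tau=g_*+\tau\psi$. There is $\tau_0>0$ with the following property. If $\tau_n\to\tau$ in $[0,\tau_0]$ and $\theta_n$ are normalized triples with $\|E_{g^{\tau_n}}(\theta_n)\|_{\ell^2(\Lambda)}\to0$, then a subsequence of $\theta_n$ converges in norm to a normalized triple $\theta$, and $Q_{g^\tau}(\theta)=0$ on $\Lambda$.*

*Proof.* By Lemma 4.3, for $|m|\le L$ and uniformly in $f\in K$,
$$\frac{V_{g^\tau}f(\lambda+m\mu)}{\epsilon W(\lambda)}=a_{f,\lambda}(m)+o(1)+O(\tau/\epsilon)\qquad(|\lambda|\to\infty).$$
So, if $\tau_0$ is small, all $\lambda$ outside a fixed finite set $\Lambda_0$ are lit for all $(g^\tau,f)$ with $\tau\le\tau_0$. We also require $\tau_0\|T_\psi\|\le1/(8C_M)$. Then $T_{g^\tau}$ is within $1/4$ of an isometry, and the sublinear map
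$$\Theta v=S(\epsilon|T_rv|+\tau_0|T_\psi v|)+S'|T_{g_0}v|$$
satisfies $\|\Theta v\|\le\frac12\|v\|$.

Write $\theta_n=(f_n,t_n,v_n)$. By (3.2), $t_n$ is bounded. Pass to a subsequence along which $f_n$ and $t_n$ converge and $v_n\rightharpoonup v$. Put $u_n=v_n-v$. Outside $\Lambda_0$, Lemma 3.3 gives
$$|T_{g_0}u_n|\le SE_{g^{\tau_n}}(\theta_n)+\Theta u_n+\big(\Theta v+|T_{g_0}v|\big).$$
The last bracket is a fixed element of $\ell^2$, and $T_{g_0}u_n\to0$ on every finite set. Taking norms outside larger and larger finite sets, we get $\limsup\|u_n\|\le\frac12\limsup\|u_n\|$. So $v_n\to v$ in norm. The equation follows by pointwise convergence. ∎

Taking $\psi=0$, we see that
$$Z=\{\theta\text{ normalized}:Q_{g_*}(\theta)=0\text{ on }\Lambda\}$$
is compact. It consists of the exact ambiguities ($t>0$) and the infinitesimal ambiguities ($t=0$) of the window $g_*$. We will remove them using the two outer bands.

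### 5.2. Removing the remaining ambiguities

**Lemma 5.3.** *Let $f\in K$, $\lambda\in\Lambda$ and $F(n)=V_{g_*}f(\lambda+n\mu)$. Let $y$ be bounded, with spectrum in the interior of $A_0$. If*
$$\sigma|F|^2+2\operatorname{Re}(\bar Fy)+t|y|^2=0$$
*for some $\sigma\in\mathbb R$ and $t\ge0$, then $\sigma=0$ and $y=0$.*

*Proof.* Put $w(n)=\epsilon W(\lambda+n\mu)$. By Lemma 4.3, $|F|\le Cw$, and for each $m$,
$$F(n+m)/w(n)-a_{f,\lambda+n\mu}(m)\to0\qquad(|n|\to\infty).\tag{5.2}$$
For large $|n|$, apply Lemma 3.2 to $F(n+\cdot)/w(n)$, $t/w(n)$ and $y(n+\cdot)$, with $\kappa=1/(2C_W)$. By the equation, the terms $\mathcal E$ are at most $|\sigma||F(n+m)|^2/w(n)$. Thus
$$|y(n)|\le Cw(n)+\frac1{2C_W}\sup_m\frac{|y(n+m)|}{(1+|m|)^2}.$$
After enlarging $C$, this holds for all $n$. For $c>0$, the number $Y_c=\sup|y|/(w+c)$ is finite, and (4.4) gives $Y_c\le C+Y_c/2$. Letting $c\to0$, we obtain $|y|\le2Cw$.

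Every sequence of integers with $|n|\to\infty$ now has a subsequence along which $F(n+\cdot)/w(n)$ and $y(n+\cdot)/w(n)$ converge pointwise. The limits are an $M$-reference and a sequence with spectrum in $A_0$, and they satisfy the same equation. By Lemma 3.1, the second limit is zero. Hence $\sigma=0$ and $y=o(w)$.

It follows that $F'=F+ty/2$ also satisfies (5.2), and that $\operatorname{Re}(\overline{F'}y)=0$. Choose $R$ so that Lemma 3.2 with $\kappa=1/2$ applies to $F'(n+\cdot)/w(n)$ whenever $|n|>R$. Set
$$y'(n)=y(n)\prod_{|i|\le R}\sin\big(\alpha(n-i)\big),$$
where $\alpha/\pi$ is irrational and so small that $y'$ has spectrum in $A_0$. Then $y'(n)=0$ for $|n|\le R$, and $\operatorname{Re}(\overline{F'}y')=0$.

Lemma 3.2 with $t=0$ gives $|y'(n)|\le\frac12\|y'\|_\infty$ for $|n|>R$. So $y'=0$, and $y$ is finitely supported. Its Fourier series is a trigonometric polynomial that vanishes on an interval. Therefore $y=0$. ∎

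Let $r^+(s)=r(s-\delta(\frac12-5\eta))$. This function vanishes outside $G_+$, and $|V_{r^+}f|$ is a translate of $|V_rf|$. Hence $T_{r^+}$ is bounded. By Lemmas 4.2 and 4.3, for $f\in K$ we have $|V_{r^+}f|\le CW$, and $V_{r^+}f$ does not vanish identically on any line.

For $\theta=(f,t,v)$ and $h=f+tv$, define a function on $\Lambda$ by
$$B_\theta(\psi,\psi')=\overline{V_\psi f}\,V_{\psi'}v+\overline{V_\psi v}\,V_{\psi'}h .$$
Thus $Q_g(\theta)=B_\theta(g,g)$ on $\Lambda$.

**Lemma 5.4.** *If $\theta\in Z$ and $B_\theta(r,r^+)=0$, then there are $k\in\mathbb Z$ and $\psi_\pm\in C_c^\infty(G_\pm)$ with $B_\theta(\psi_-,\psi_+)(k,0)\ne0$.*

*Proof.* Suppose not, and fix $k$. By Lemma 4.1, $f$ has no zeros on an open interval $I$ that meets every translate of $G_-$ and of $G_+$. Choose $\psi_-$ with $V_{\psi_-}f(k,0)=1$, and put $c=c_k=V_{\psi_-}v(k,0)$. Varying $\psi_+$ gives
$$v=-\bar ch\quad\text{and}\quad f=(1+t\bar c)h\qquad\text{a.e. on }k+G_+.\tag{5.3}$$
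In particular, $1+t\bar c\ne0$. On row $k$, the equation $B_\theta(r,r^+)=0$ becomes
$$\overline{V_r(v-cf)}\;V_{r^+}f=0 .$$
Applying (3.1) on each line in this row, we get $V_r(v-cf)=0$ on row $k$.

On that row, therefore, $V_{g_*}v=cF+y_0$, where $F=V_{g_*}f$ and $y_0=V_{g_0}(v-cf)$. With $y=(1+t\bar c)y_0$, the equation $Q_{g_*}(\theta)=0$ reads
$$(2\operatorname{Re}c+t|c|^2)|F|^2+2\operatorname{Re}(\bar Fy)+\frac t{|1+tc|^2}|y|^2=0 .$$
Lemma 5.3 gives $y=0$ on row $k$, so $v=c_kf$ a.e. on $U_k$. It also gives $c(1+t\bar c)=-\bar c$. By (5.3), $v=c_kf$ a.e. on $k+G_+$ as well.

The open sets $U_k$ cover $I$, so $v/f$ agrees a.e. on $I$ with a locally constant function, and hence with a constant. Every set $k+G_+$ meets $I$, so all $c_k$ equal that constant. Thus $v$ is a multiple of $f$, which contradicts (R2). ∎

**Lemma 5.5.** *There are $\psi_-\in C_c^\infty(G_-)$ and $\psi_+\in r^++C_c^\infty(G_+)$ such that no $\theta\in Z$ satisfies*
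$$B_\theta(r,\psi_+)=0\quad\text{and}\quad B_\theta(\psi_-,\psi_+)=0.\tag{5.4}$$

*Proof.* The set $Z'=\{\theta\in Z:B_\theta(r,r^+)=0\}$ is compact. By Lemma 5.4, there are finitely many tests $(k_i,\psi_{-,i},\psi_{+,i})$, $1\le i\le i_0$, such that each $\theta\in Z'$ has $B_\theta(\psi_{-,i},\psi_{+,i})(k_i,0)\ne0$ for some $i$.

Choose integers $q_n\to\infty$ with $\operatorname{dist}(q_n/\delta,\mathbb Z)\to0$, and put
$$\psi_-^n=\sum_i\psi_{-,i}(\cdot-iq_n),\qquad\psi_+^n=r^++\sum_i\psi_{+,i}(\cdot-iq_n).$$
For large $n$, these functions have the required form. Weakly in $L^2$,
$$\psi_+^n\rightharpoonup r^+,\qquad\pi(k_i-iq_n,0)\psi^n_\pm\rightharpoonup\pi(k_i,0)\psi_{\pm,i}.$$
Suppose that for every large $n$ some $\theta_n\in Z$ satisfies (5.4) for $\psi_\pm^n$. Let $\theta\in Z$ be the norm limit of a subsequence. The first equation in (5.4) gives $\theta\in Z'$. The second, evaluated at $(k_i-iq_n,0)$, shows that all the tests vanish at $\theta$. This is a contradiction. ∎

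*Proof of Theorem 5.1.* Take $\psi_\pm$ from Lemma 5.5, and put
$$g^\tau=g_0+\epsilon r+\tau\psi_-+\tau\psi_+ .$$
By Lemma 4.3, the function $\psi=\psi_-+\psi_+$ satisfies the hypotheses of Lemma 5.2.

Expand $Q_{g^\tau}(\theta)=B_\theta(g^\tau,g^\tau)$ into sixteen terms, and restrict to a line. The terms $\tau^2B_\theta(\psi_-,\psi_+)$ and $\epsilon\tau B_\theta(r,\psi_+)$ have spectra in
$$A_+-A_-=[\tfrac12-3\eta,\tfrac12-\eta]\qquad\text{and}\qquad A_+-A_r=[\tfrac12-6\eta,\tfrac12-4\eta],$$
respectively. All other terms have spectra in $(-\frac12,\frac12-7\eta]$. These three sets are disjoint. So, for $\tau>0$, the equation $Q_{g^\tau}(\theta)=0$ on $\Lambda$ implies (5.4).

If this equation had normalized solutions for a sequence $\tau_n\searrow0$, Lemma 5.2 would produce a triple in $Z$ satisfying (5.4). Hence it has no normalized solution for any sufficiently small $\tau>0$.

Fix such a $\tau\le\tau_0$. If stability failed for $g^\tau$, then (R1) and Lemma 5.2 with $\tau_n=\tau$ would produce a normalized solution. So (1.1) holds for all $f\in K$ and $h\in L^2(\mathbb R)$. Finally, $\|T_{g^\tau}-T_{g_0}\|\le\epsilon\|T_r\|+\tau\|T_\psi\|$ can be made arbitrarily small. ∎

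## 6. Obtaining Lipschitz stability from the full transform

When $X=\mathbb R^2$, it is enough for most points to be lit. This is why square summability suffices.

*Proof of Theorem 1.3.* Necessity is Theorem 2.1. Suppose that $\sum\beta_m^2<\infty$, so that the unit sphere $K$ of $\mathcal B_\beta$ is $2$-localized. Take $\eta=1/30$, $\delta=\delta_0$ and any $g_0\in C_c^\infty(G_0)$ of norm $1$.

By (F1), $|V_{g_0}v|\le|V_{g_0}v|*|V_{g_0}g_0|$. Since $V_{g_0}g_0$ decays rapidly, there is $C_1$ such that
$$\sum_{\nu\in\mathbb Z^2}\ \sup_{\nu+[0,1]^2}|V_{g_0}v|^2\le C_1\|v\|^2.\tag{6.1}$$
Apply Lemma 4.2 with $\rho=1/(32C_1)$, construct $r$, and set
$$g=g_0+\epsilon r+\tau e_0,\qquad0<\epsilon\|r\|\le\frac1{8C_M},\quad0<\tau\le\frac1{8C_M}.$$
For each $z$, the value $V_gg(z)$ is a quadratic polynomial in $\tau$ with leading coefficient $V_{e_0}e_0(z)\ne0$. By Fubini's theorem, we can choose $\tau$ so that $V_gg\ne0$ a.e.

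By Lemmas 4.2 and 4.3 and Chebyshev's inequality, there is a bounded union $\Omega$ of squares $\nu+[0,1]^2$ with the following property. For every $f\in K$, in each remaining square, all points outside a set of measure at most $2\rho$ are lit for $(g,f)$. By (6.1), the norm of $V_{g_0}v$ on the union of these exceptional sets is at most $\frac14\|v\|$.

Use Lemma 3.3 at the lit points, and recall that $C_M\|g-g_0\|\le1/4$. For every normalized triple we obtain
$$1=\|V_{g_0}v\|_{L^2}\le C_M\|E_g(f,t,v)\|_{L^2}+\tfrac34+\|V_{g_0}v\|_{L^2(\Omega)}.\tag{6.2}$$

Suppose that stability fails, and take triples $(f_n,t_n,v_n)$ from (R1). By (3.2), $t_n$ is bounded. Along a subsequence, $f_n\to f$, $t_n\to t$, $v_n\rightharpoonup v$ and $E_g(f_n,t_n,v_n)\to0$ a.e. By (6.2) and bounded convergence on $\Omega$, we have $v\ne0$. The limit satisfies (3.3) and $Q_g(f,t,v)=0$.

With $u=f+tv/2$, the last equation says that $|V_g(u+v)|=|V_g(u-v)|$. By (F2), $u+v=\alpha(u-v)$ for some unimodular $\alpha$. Since $v\ne0$, we have $\alpha\ne1$. Hence $u$, and therefore $f$, is a multiple of $v$. This contradicts (R2) and completes the proof. ∎
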